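# Nearly Tight Integrality Gaps for Lovász–Schrijver SDP Relaxations of Max Cut Near Value One

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the semidefinite relaxations of Max Cut obtained by repeatedly applying the Lovász–Schrijver operator LS₊ to the standard linear program with vertex and edge variables. After one round, a relaxation value of $1-\varepsilon$ guarantees a cut of weight $1-O(\sqrt\varepsilon)$, by the theorem of Goemans and Williamson.

We prove that linearly many rounds improve this guarantee by at most a logarithmic factor. For every small $\varepsilon>0$ there are arbitrarily large edge-weighted $n$-vertex graphs on which the relaxation has value at least $1-\varepsilon$ after $\Omega_\varepsilon(n)$ rounds, while every cut has weight at most $1-\Omega(\sqrt\varepsilon/\log(1/\varepsilon))$. For the analogous relaxation of Unique Games, with an alphabet size depending on $\varepsilon$, we obtain the gap $1-\varepsilon$ versus $1-\Omega(\sqrt\varepsilon)$.

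## 1 Introduction

Lovász and Schrijver [LS91] introduced two operators that strengthen a linear relaxation of a 0/1 program. The operator LS produces linear programs, and LS₊ produces semidefinite programs. One can optimize over the result of $r$ rounds in time $n^{O(r)}$. An integrality gap that survives $\Omega(n)$ rounds therefore applies to every subexponential-time level of the hierarchy.

Schoenebeck, Trevisan and Tulsiani [STT07] determined the power of LS for Max Cut: after $\Omega_\varepsilon(n)$ rounds the value can be $1-\varepsilon$ on a graph whose maximum cut is $1/2+\varepsilon$. They contrast this with LS₊, whose first round already implies the Goemans–Williamson relaxation [GW95]. For that relaxation, value $1-\varepsilon$ guarantees a cut of weight $1-O(\sqrt\varepsilon)$. We ask how much the later rounds of LS₊ add.

The gap $\varepsilon$ versus $\sqrt\varepsilon$ is known to survive triangle inequalities [KV15] and a slowly growing number of Sherali–Adams rounds [RS09, KS09]. The recent proof of the Unique Games Conjecture [Ope26], together with [KKMO07], makes it NP-hard.

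These results do not reach linearly many rounds, and there are reasons to doubt that they should. Unique Games has a subexponential algorithm [ABS15], which can be implemented by conditioning in a semidefinite hierarchy [BRS11]. Moreover, the instances of [STT07] are refuted by $n^{\beta}$ rounds of Sherali–Adams, for small $\beta$ [HST20]. The linear-round semidefinite gaps that we know of come from random constraint satisfaction problems [Sch08, Tul09] and gadgets. Measured by the weight left uncut, the best gadgets give a ratio below $3/2$ [HHMOW17, Mar24].

### Our Result

We prove that after $\Omega_\varepsilon(n)$ rounds of LS₊, the Max Cut relaxation used in [STT07] can have value $1-\varepsilon$ on a weighted graph in which every cut misses $\Omega(\sqrt\varepsilon/\log(1/\varepsilon))$ of the weight. Thus $o(n)$ rounds cannot improve the exponent $1/2$ obtained in the first round.

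The main step is a gap of $\varepsilon$ versus $\Omega(\sqrt\varepsilon)$ for Unique Games over a large constant alphabet, also for $\Omega_\varepsilon(n)$ rounds.

### Linear versus Semidefinite Relaxations

Our induction follows the plan of [STT07]. Conditioning affects only a bounded region, the conditioned solution is rewritten as a convex combination of canonical solutions, and sparsity limits the growth of the fixed set. For LS₊ the matrix describing the effects of conditioning must also be positive semidefinite. This fails on the random graphs of [STT07], and most of our work goes into building graphs on which it holds.

Our result concerns values near one. We do not prove that the ratio $0.878\ldots$ survives linearly many rounds. We also do not prove a gap for the stronger Lasserre hierarchy.

## 2 The Lovász–Schrijver Hierarchy

Let $\mathcal K$ be a convex cone whose vectors have a distinguished coordinate $y_0$. A vector $y$ belongs to $N_+(\mathcal K)$ if there is a symmetric positive semidefinite matrix $Y$, with rows $Y_i$, such that for all $i$:

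- $Y_{0,i}=Y_{i,i}=y_i$;
- $Y_i$ and $Y_0-Y_i$ belong to $\mathcal K$.

We call $Y$ a *protection matrix* for $y$. The set $N_+(\mathcal K)$ is a convex cone contained in $\mathcal K$. We write $N_+^r$ for the $r$-th iterate.

For a graph $\Gamma$, the cone $MC(\Gamma)$ has a variable in $[0,y_0]$ for each vertex and each edge, with constraints
$$y_e\le y_u+y_v,\qquad y_e\le 2y_0-y_u-y_v\qquad(e=uv).$$
Edge weights $w_e$ are nonnegative and sum to one. The *value after $r$ rounds* is the maximum of $\sum_e w_ey_e$ over $y\in N_+^r(MC(\Gamma))$ with $y_0=1$.

A *unique game* $\mathcal U$ consists of a graph, a set of $Q$ labels at each node, and a bijection $\pi_{uv}$ between the label sets of each edge $uv$. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to that of $v$. The cone $UG(\mathcal U)$ is given by
$$y_{u,a}\ge0,\qquad \sum_a y_{u,a}=y_0,\qquad 0\le y_{uv}\le\sum_a\min\{y_{u,a},\,y_{v,\pi_{uv}(a)}\}.$$
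The objective is the average of the edge variables. Max Cut is the case of two labels, with every bijection a swap.

## 3 Our Results

In Section 5 we construct a unique game $\mathcal U=\mathcal U(L,Q,n_0)$ for every integer $L\ge10$, every power of two $Q\geq 2$, and every sufficiently large $n_0$. Its graph $G$ is 4-regular and has $\Theta_L(n_0)$ nodes. When comparing vectors at adjacent nodes, we identify their label sets by the bijection of the edge.

**Lemma 1.** *There is an absolute constant $c_0>0$ such that the following holds whenever $Q$ is large enough in terms of $L$ and an integer $J$. Give each node $u$ a nonnegative vector $W_u$ on its labels, with $\|W_u\|_1\le1$ and at most $J$ nonzero entries. If $\mathbf E_u\|W_u\|_1\ge1/2$, then*
$$\mathbf E_{uv\in E(G)}\|W_u-W_v\|_1\ge c_0/L .$$

**Lemma 2.** *For some $r^*=\Omega_L(n_0)$, the cone $N_+^{r^*}(UG(\mathcal U))$ contains a vector with $y_0=1$, all $y_{u,a}=1/Q$, and $\mathbf E_e\,y_e\ge1-20/L^2$.*

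**Lemma 3.** *Let $L$ be sufficiently large, and let $Q$ be large enough in terms of $L$. There is a weighted graph $\Gamma$ with $2^Q|V(G)|$ vertices whose value after $r^*$ rounds is at least $1-20/L^2$, and in which every cut misses weight $\Omega(1/(L\log L))$.*

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every sufficiently small $\varepsilon>0$ there is $\gamma>0$ such that, for arbitrarily large $n$, some edge-weighted $n$-vertex graph $\Gamma$ has maximum cut at most*
$$1-\frac{c\sqrt\varepsilon}{\log(1/\varepsilon)},$$
*while $MC(\Gamma)$ has value at least $1-\varepsilon$ after $\lfloor\gamma n\rfloor$ rounds of LS₊.*

*Proof.* Apply Lemma 3 with $L=\lceil\sqrt{20/\varepsilon}\,\rceil$ and let $n_0$ grow. □

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. For every sufficiently small $\varepsilon>0$ there are $Q$ and $\gamma>0$ such that, for arbitrarily large $n$, some unique game $\mathcal U$ with $n$ nodes and $Q$ labels has optimum at most $1-c\sqrt\varepsilon$, while $UG(\mathcal U)$ has value at least $1-\varepsilon$ after $\lfloor\gamma n\rfloor$ rounds of LS₊.*

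*Proof.* Take the same $L$. Use Lemma 2, and apply Lemma 1 with $J=1$ to the indicator vectors of a labeling. □

## 4 Overview of the Proof

Our protection matrices come from a positive semidefinite matrix $K$ on the nodes, with unit diagonal. Conditioning on the label of $u$ makes $v$ follow that label with probability $K(u,v)$. We need $K$ to have bounded range, and we need
$$|K(u,v)-K(u,w)|=O(1/L^2)\tag{1}$$
for every node $u$ and all edges $vw$ outside a small exceptional set. At the same time, actual labelings must violate an $\Omega(1/L)$ fraction of the edges.

A random walk on a path of length $L$ has the right two scales. Its principal eigenvalue is $1-\Theta(1/L^2)$, while a straight traversal takes only $L$ steps. We therefore use many *particles* moving on such a path. Each particle carries a *name*, which it replaces when it hits an end. Straight motion replaces every name in $L$ steps, and this will force labelings to change at rate $\Omega(1/L)$. This argument is modeled on the rotation argument of [KKO18].

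The natural matrix for the particles does not satisfy (1). We repair it in two steps. First, we sparsify the graph so that almost all short paths look like typical random walks. Second, we pass to a cover that records the parities of traversed edges, as in the homology covers of [AGŠ12]. In the cover we can suppress correlations between distant nodes at little cost on each edge.

Choosing names independently would increase the size of the instance polynomially. We instead place all names on one short walk in a sparse expander. A labeling might then exploit a point on the walk that stays recognizable as the names change. We prevent this by a Ramsey argument related to lower bounds for the interior point problem [BNSV15, ALMM19].

Finally, we reduce to Max Cut with long codes. A martingale inequality lets us decode them with only a logarithmic loss.

## 5 The Instance

Put $\eta=1/L^2$ and $\rho=\cos\frac{\pi}{L+1}$, so that $1-\rho^2\le10\eta$. Choose an integer $R$ with $\rho^R\le\eta$. Then choose $m$ with $4^{R+1}\cdot2e^{-\eta^2m/2}\le\eta/2$, and put $k=3m$. The three claims in this section are proved in the appendix.

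**Claim 6.** *There are $N$ and a distribution $\mathcal D$, with rational probabilities, on sets $Z=\{z_1<\dots<z_k\}\subseteq[N]$ such that for every $j<k$ and every function $\varphi$,*
$$\Pr\big[z_j\le\varphi(Z\setminus\{z_j,z_{j+1}\})\le z_{j+1}\big]\le\frac1{8k}.$$

By averaging, the same bound holds for randomized $\varphi$. Put
$$\theta=\eta/N,\qquad \ell=N+\lceil\theta^{-1}\ln\theta^{-1}\rceil,\qquad D=2(\ell+N),\qquad\lambda=4^{-N}/144 .$$
Then $(1-\theta)^{\ell-N}\le\theta$ and $D\ge2/\theta>10N$.

**Claim 7.** *There are $d$ and $\gamma_0>0$, depending only on $L$, such that for all large $n_0$ and every power of two $Q$ there are a $d$-regular graph $B$ on $n_0$ vertices and a $Q$-sheeted cover $\widetilde B$ of $B$ satisfying:*

1. *$B$ has girth greater than $D$.*
2. *Every set $S$ of at most $\gamma_0n_0$ vertices of $B$ spans at most $(1+\frac1{2D})|S|$ edges.*
3. *All nontrivial eigenvalues of the random walk on $\widetilde B$ have absolute value at most $\lambda$.*

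The *labels* of a vertex of $B$ are the $Q$ vertices above it. Lifting a walk transports labels from its start to its end. By the girth condition, a closed walk of length at most $D$ transports each label to itself. We identify the labels of vertices at distance at most $2N$ by transport along the shortest path.

### Particles

Make the following independent choices:

- a stationary random walk $v_1,\dots,v_N$ in $B$;
- a set $Z\sim\mathcal D$;
- a uniform bijection $\iota:[m]\times\{0,1,2\}\to[k]$;
- for each particle $i\in[m]$, a uniform *height* $h_i\in[L]$ and *velocity* $\nu_i\in\{\pm1\}$.

The name of particle $i$ in *generation* $g$ is $p_{i,g}=v_{z_{\iota(i,g)}}$. The $3m$ names are exchangeable, because $\iota$ is uniform.

In one step, each particle moves to height $h_i+\nu_i$ if this lies in $[L]$. Otherwise it is *killed*: it keeps its height, reverses its velocity, and passes to its next generation. All particles start in generation 0, and we run for $2L$ steps.

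The *state* $\sigma_j$ lists the current names and heights after $j$ steps. It records nothing else. Let $X_j$ be the set of particles killed in the following step. We have three properties.

- **(P1)** Each particle is killed exactly once in any $L$ consecutive steps. Hence $\sigma_{gL}$ uses exactly the names of generation $g$.
- **(P2)** The law of $(\sigma_j,\sigma_{j+1},X_j)$ is the same for all $0\le j<2L$, and is invariant under swapping the two states. Indeed, a step permutes $[L]\times\{\pm1\}$, the one-step law of the heights is symmetric, and the names are exchangeable.
- **(P3)** The heights in $\sigma_0$ are independent and uniform. Given $\sigma_0$, so are the initial velocities.

Realize the experiment on a uniform sample space with the same number $O_L(1)$ of points for each walk. For every point, put $2\Delta$ parallel edges between $\sigma_0$ and $\sigma_1$, and say that these edges *kill* $X_0$. Here $\Delta$ is a large constant depending on $L$. Call the resulting multigraph $H$. By (P2), a random directed edge of $H$ has the law of any one step of the experiment.

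The *center* of a state is the name of its first particle. All names at the two ends of an edge lie within distance less than $N$ of each other in $B$.

### Sparsification

Replace every state by a *cloud* with one node for each incident half-edge. These nodes inherit the names, heights and center of the state. Each edge of $H$ becomes a *crossing edge* between its two half-edges.

On each cloud, place a 3-regular graph with girth greater than $2R+1$ and edge expansion at least an absolute constant. Its edges kill no particles. The result is a 4-regular graph $H'$.

Define
$$\alpha(h)=\sqrt{\frac{2L}{L+1}}\,\sin\frac{\pi h}{L+1}.$$
For a path $P$ from $u$ to $v$ in $H'$, put
$$A(P)=\frac1m\sum_{i\text{ not killed on }P}\alpha(h_i(u))\,\alpha(h_i(v)).$$
Call $u$ *good* if its radius-$R$ ball is a tree and every path $P$ from $u$ of length at most $R$ satisfies
$$|A(P)-\rho^{j}|\le\eta,\tag{2}$$
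where $j$ is the number of crossing edges of $P$.

**Claim 8.** *For $\Delta$ large enough in terms of $L$, the graphs on the clouds can be chosen so that at least a $1-\eta$ fraction of the nodes are good.*

### The cover

Only $O_L(1)$ nodes of $H'$ have any given center. We can therefore color its edges with $M=O_L(1)$ colors so that distinct edges receive different colors whenever they have endpoints whose centers are within distance $4N$.

The graph $G$ has nodes $(u,x)$ with $u\in V(H')$ and $x\in\mathbb F_2^M$. An edge $uv$ of color $t$ gives the edges from $(u,x)$ to $(v,x+\mathbf e_t)$. Nodes and edges inherit all their attributes from $H'$. An edge is *good* if both its ends are good, so at least a $1-2\eta$ fraction of the edges are good.

The labels of a node are those of its center. The *footprint* of an edge is the shortest path in $B$ between the centers of its ends. It has at most $N$ vertices, and the bijection of the edge is transport along it. This defines $\mathcal U$.

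The bounds on $M$ and on the cloud sizes do not depend on $Q$.

## 6 Labelings of the Game

*Proof of Lemma 1.* Let $\delta=\mathbf E_{uv}\|W_u-W_v\|_1$.

First average the vectors over $x\in\mathbb F_2^M$. By convexity, this gives vectors on $H'$ whose average distance across an edge is at most $\delta$. Then average over each cloud, obtaining a vector $W_\sigma$ for each state. It has norm at most one and at most $J'=O_L(J)$ nonzero entries.

On a cloud, the average $\ell_1$ distance to the mean is at most an absolute constant times the average distance across a cloud edge. This follows by applying edge expansion to the level sets of each coordinate. The triangle inequality along crossing edges now gives
$$\mathbf E\|W_{\sigma_0}-W_{\sigma_1}\|_1=O(\delta).$$

Run the full experiment, identify labels along its walk, and put
$$\Xi=\sum_a\min\{W_{\sigma_0}(a),W_{\sigma_L}(a),W_{\sigma_{2L}}(a)\}.$$
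By (P2) and the triangle inequality,
$$\mathbf E\,\Xi\ge\tfrac12-O(L\delta).$$
It suffices to show that $\mathbf E\,\Xi\le1/4$.

Fix $\iota$ and the initial heights and velocities. For $g\in\{0,1,2\}$ and an $m$-set $T\subseteq[N]$, consider the state that $\sigma_{gL}$ would be if generation $g$ received the times $T$, in the order prescribed by $\iota$. Let $W^{g,T}$ be its vector, or zero if it is not a state of $H$. Define
$$\Lambda(g,T)=\{(a,\tau):0<\tau<W^{g,T}(a)\}.$$
We use counting measure in $a$ and Lebesgue measure in $\tau$, so these sets have measure at most one. They depend on the walk but not on $Z$. If $Z_g$ is the set of times of generation $g$, then $\Xi$ is the measure of $\bigcap_g\Lambda(g,Z_g)$.

Call $(a,\tau)$ *split* if it belongs to two sets $\Lambda(g,T)$ and $\Lambda(g',T')$ with $\max T<\min T'$.

**Split points.** Fix such $g,T,g',T'$, and let $t=\max T$. The walk together with a uniform label $a$ is a stationary walk in $\widetilde B$. The variable $f=\sqrt{W^{g,T}(a)}$ depends only on this walk up to time $t$. The variable $f'=\sqrt{W^{g',T'}(a)}$ depends only on it from time $t+1$ onward.

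Both have second moment at most $1/Q$ and are nonzero with probability at most $J'/Q$. The Markov property, Claim 7(3) and Cauchy–Schwarz give
$$\mathbf E\sum_a\min\{W^{g,T}(a),W^{g',T'}(a)\}\le Q\,\mathbf E[ff']\le Q\big(\mathbf Ef\,\mathbf Ef'+\lambda\|f\|_2\|f'\|_2\big)\le\frac{J'}Q+\lambda .$$
Take $Q\ge J'/\lambda$. There are at most $9\cdot4^N$ choices of $g,T,g',T'$. The expected measure of the split points is thus at most $18\cdot4^N\lambda=1/8$.

**Other points.** Fix the walk too. If $(a,\tau)$ is not split, then the intervals $[\min T,\max T]$ of the sets containing it intersect pairwise. Choose a time $t(a,\tau)$ common to all of them. This choice does not depend on $Z$.

If such a point contributes to $\Xi$, then $t(a,\tau)\in[z_j,z_{j+1}]$ for some $j<k$. For each $j$, fix a generation $g$ to which $\iota$ assigns neither rank $j$ nor rank $j+1$. Then $Z_g$ is determined by $Z\setminus\{z_j,z_{j+1}\}$.

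Draw an unsplit point of $\Lambda(g,Z_g)$ according to its measure and output $t(a,\tau)$. With the remaining probability, output nothing. This is a randomized function of $Z\setminus\{z_j,z_{j+1}\}$. By Claim 6, the expected contribution for this $j$ is at most $1/(8k)$. Summing over $j$ gives at most $1/8$, as required. □

## 7 A Positive Semidefinite Matrix of Bounded Range

**Lemma 9.** *There is a matrix $K$ on the nodes of $G$, with entries in $[0,1]$ and unit diagonal, such that:*

1. *$K=\sum_{p\in V(B)}K_p$, where $K_p$ is positive semidefinite and supported on nodes centered within distance $N$ of $p$.*
2. *$|K(u,v)-K(u,w)|\le14\eta$ for every node $u$ and every good edge $vw$.*

*Proof.* Write $x(u)\in\mathbb F_2^M$ for the second coordinate of a node of $G$. For good nodes, write $u\sim_i v$ if some walk in $G$ joins them, visits only good nodes, and never kills particle $i$. Define
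$$K'(u,v)=\rho^{|x(u)+x(v)|}\cdot\frac1m\sum_{i:\,u\sim_i v}\alpha(h_i(u))\,\alpha(h_i(v)),$$
where $|\cdot|$ is Hamming weight. Entries involving a node that is not good are zero.

The first factor is positive semidefinite, since it comes from a tensor power of $\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$. The second is a sum of positive semidefinite matrices of rank one, one for each $i$ and each class of $\sim_i$. The name of particle $i$ is constant on such a class, and all centers in the class are within distance $N$ of it. Grouping the terms by this name and using the Schur product theorem gives the decomposition in part 1 for $K'$.

By (2) for paths of length zero, $K'(u,u)\le1+\eta$. Let $K$ be $K'/(1+\eta)$ with its diagonal increased to one. Part 1 follows, and the entries lie in $[0,1]$. At a good node the increase is at most $2\eta$.

For part 2, it suffices by symmetry to bound $K(u,v)-K(u,w)$ from above. We may assume that $K(u,v)>\eta$. Then $u$ is good, and $u\sim_i v$ for some $i$. Put $t=|x(u)+x(v)|$. Cauchy–Schwarz gives $K(u,v)\le\rho^t$, so $t<R$.

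Project a walk witnessing $u\sim_i v$ to $H'$, and let $P$ be the set of edges that it traverses an odd number of times. All centers on the walk are within distance $2N$ of the center of $u$, and edges in this region have distinct colors. Hence $P$ has exactly $t$ edges and is determined by $x(u)+x(v)$. In particular, it is the same for every $i$ with $u\sim_i v$.

The set $P$ is an edge-disjoint union of cycles and a path between the projections of $u$ and $v$. Its nodes are good and $t<R$, so it contains no cycle. Thus $P$ is a path, and $u\sim_i v$ holds exactly when $P$ does not kill $i$. If $P$ has $j$ crossing edges, then
$$K'(u,v)=\rho^tA(P)\le\rho^{t+j}+\eta .$$

Append the projection of $vw$ to $P$, canceling the last edge if the path backtracks. The new path $P'$ has only good nodes, length at most $t+1\le R$, and at most $j+1$ crossing edges. It lifts to a path from $u$ to $w$. Therefore
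$$K'(u,w)\ge\rho^{t+1}A(P')\ge\rho^{t+j+2}-\eta .$$
Allowing for the change of diagonal, we obtain $K(u,v)-K(u,w)\le1-\rho^2+4\eta\le14\eta$. □

## 8 The Main Lemma

In this section, "vertex" refers to $B$ and "node" refers to $G$. We write $e(C)$ for the number of edges spanned by $C\subseteq V(B)$.

Call $C$ *closed* if there is no path of length between 2 and $D$ whose ends are in $C$ and whose interior is outside $C$. If $C$ is closed, each vertex outside $C$ has at most one path of length at most $\ell+N$ that meets $C$ exactly at its end. Two such paths would give either a forbidden path or a cycle of length at most $D$. When this path exists, we call it the *route* of the vertex. It is a shortest path to $C$.

Put $s=d^{2N+1}$ and $r^*=\lfloor\gamma_0n_0/(8Ds)\rfloor$. An *$r$-core* is a closed set $C$ with $|C|\le\gamma_0n_0$ and
$$\psi(C):=e(C)-(1+1/D)|C|\ge-2rs .$$

**Claim 10.** *If $C$ is an $r$-core, $r<r^*$, and $|S|\le s$, then some $(r+1)$-core contains $C\cup S$.*

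*Proof.* Add $S$, which lowers $\psi$ by at most $2s$. Then add forbidden paths one at a time. A path with $t\le D-1$ interior vertices adds at least $t+1$ edges, so it does not lower $\psi$.

By Claim 7(2), every set $C'$ of size at most $\gamma_0n_0$ has $\psi(C')\le-|C'|/(2D)$. Any set in our process of size at most $\gamma_0n_0$ therefore has size at most $4D(r+1)s\le\gamma_0n_0/2$. One addition contributes at most $\max\{s,D\}\le\gamma_0n_0/2$ vertices. So the size bound persists until the process stops. □

**Definition 11.** An *$r$-configuration* consists of an $r$-core $C$, a set $\Phi\supseteq C$ of vertices, and a label for every node centered in $\Phi$. These nodes are *fixed*.

An edge of $G$ is *live* if it is good and its footprint avoids $\Phi$. Let $b_C(e)$ be the number of vertices of its footprint at distance greater than $\ell$ from $C$. The *capacity* of an edge $e$ is

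- $1-16\eta-\theta\,b_C(e)$, if $e$ is live;
- $1$, if both ends are fixed and their labels satisfy $e$;
- $0$, otherwise.

A vector $y$ with $y_0=1$ is *$r$-canonical* if, for some $r$-configuration, $y_{u,\cdot}$ is the indicator of the label at each fixed node, $y_{u,\cdot}$ is uniform at every other node, and each $y_e$ lies between zero and the capacity of $e$.

Canonical vectors belong to $UG(\mathcal U)$. The next claim shows how to fix more nodes without losing capacity on average. Its use of random clusters is in the spirit of [CMM09].

**Claim 12.** *Consider a configuration with sets $C,\Phi$, and a core $C'\supseteq C$. Let $F$ be a random spanning forest of $B[C'\setminus\Phi]$, not necessarily maximal, that omits each edge with probability at most $2\theta$. There is a random configuration with core $C'$ that keeps the old labels and satisfies:*

1. *Given the new set of fixed nodes, each newly fixed node has a uniform label.*
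2. *A previously live edge whose footprint meets $C'$ has both ends fixed and is satisfied with probability at least $1-2\eta$.*
3. *Every other previously live edge has expected capacity at least its old capacity.*

*Proof.* Declare each edge of $B$ outside $B[C']$ *open* with probability $1-\theta$, independently. Add $C'$ to $\Phi$. Also add every vertex whose route to $C'$ has length at most $\ell$, avoids the old $\Phi$, and is open.

These routes, together with $F$, form a forest on the added vertices. In each tree, choose a uniform label at one vertex and transport it through the tree. Give each newly fixed node the label of its center. Part 1 is immediate.

Let $e$ be a previously live edge, with footprint $P$. Suppose that $P$ meets $C'$. Since $C'$ is closed, the intersection is a subpath, and the remaining end segments are routes. With probability at least $1-2N\theta=1-2\eta$, every edge of $P$ is in $F$ or is open. In that event $P$ lies in one tree and $e$ is satisfied. This proves part 2.

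Suppose now that $P$ avoids $C'$, and let $q$ be its vertex nearest to $C'$. If $e$ remains live, its capacity does not decrease, because $b_{C'}(e)\le b_C(e)$. We may therefore assume that $q$ is within distance $\ell$ of $C'$. Every vertex of $P$ then has a route, which follows $P$ to $q$ and continues along the route of $q$. Thus $e$ ceases to be live exactly when $q$ is added. We may assume that this has positive probability.

*Case 1: all of $P$ is within distance $\ell$ of $C'$.* Given that $q$ is added, all edges of $P$ are open with probability at least $1-\eta$. In that event the new capacity is one. The old capacity is at most $1-16\eta$, so part 3 holds.

*Case 2: some vertex of $P$ is farther away.* The route of $q$ has length at least $\ell-N$. So $q$ is added with probability at most $(1-\theta)^{\ell-N}\le\theta$.

Some vertex of $P$ has distance exactly $\ell$ from $C'$. Its route ends outside the old $\Phi$, hence outside $C$. By uniqueness of routes, its distance from $C$ exceeds $\ell$. Consequently $b_{C'}(e)\le b_C(e)-1$, and the expected capacity is at least
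$$(1-\theta)\big(1-16\eta-\theta b_{C'}(e)\big)\ge1-16\eta-\theta b_C(e).\qquad\square$$

A suitable random forest always exists, even with omission probability $\theta$. By Edmonds' description of the forest polytope [Edm71], it is enough to check that $(1-\theta)e(S)\le|S|-1$ for every nonempty $S\subseteq C'$. This is clear if $S$ spans a forest. Otherwise $|S|>D\ge2/\theta$, and Claim 7(2) gives
$$(1-\theta)e(S)\le(1-\theta/2)|S|\le|S|-1 .$$

**Lemma 13.** *For $r\le r^*$, every $r$-canonical vector belongs to $N_+^{r^*-r}(UG(\mathcal U))$.*

*Proof.* We use downward induction on $r$. The case $r=r^*$ is feasibility for $UG(\mathcal U)$.

Let $y$ be $r$-canonical with $r<r^*$. Define $Y=yy^{\mathsf T}+\Sigma$, where $\Sigma$ is zero except for the entries
$$\Sigma_{e,e}=y_e(1-y_e),\qquad \Sigma_{(u,a),(v,b)}=K(u,v)\left(\frac{\mathbf 1[a=b]}Q-\frac1{Q^2}\right)\quad(u,v\text{ not fixed}).$$
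The comparison $a=b$ is meaningful, because $K(u,v)\ne0$ only when the centers are within distance $2N$.

Decompose $K=\sum_pK_p$. In the term for $p$, transport all labels to $p$. By the girth condition this agrees with the pairwise identifications. The term becomes a principal submatrix of
$$K_p\otimes\big(I/Q-\mathbf 1\mathbf 1^{\mathsf T}/Q^2\big).$$
Hence $Y$ is positive semidefinite. Its zeroth row and its diagonal both equal $y$.

It remains to express each nonzero row and complementary row, normalized to have zeroth coordinate one, as a convex combination of $(r+1)$-canonical vectors. For this it suffices to find a random $(r+1)$-configuration with the required node marginals and with expected capacities at least the required edge values. Scaling the capacity of each edge by a fixed factor then gives the edge values exactly.

Since $\sum_aY_{(u,a)}=Y_0$, the complement of a node row is a sum of node rows. A row of a fixed node is $0$ or $y$. For an edge $e$, the normalized row and its complement are $y$ with $y_e$ changed to 1 and to 0, respectively. These vectors are already canonical, except when a live edge is set to 1. Two cases remain.

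*Case 1: the row $(u,a)$, where $u$ is not fixed.* Edge values and fixed nodes are unchanged. Each other node $v$ must take label $a$ with probability $K(u,v)$, and a uniform label otherwise.

By Claim 10, choose an $(r+1)$-core $C'\supseteq C$ containing the radius-$2N$ ball around the center of $u$. Apply Claim 12. Independently draw $\tau$ uniformly from $[0,1]$. Change to $a$ the label of every newly fixed node $v$ with $K(u,v)>\tau$. This gives the required node marginals.

Only edges whose footprints meet $C'$ are affected. A previously live edge is satisfied if both its ends are changed. By Lemma 9, exactly one end is changed with probability at most $14\eta$. By Claim 12(2), its expected capacity is therefore at least $1-16\eta$, which is at least its old capacity. Edges that had capacity one retain it.

*Case 2: the row of a live edge $e$.* Choose an $(r+1)$-core $C'\supseteq C$ containing the footprint of $e$. Take a random forest with omission probability $\theta$, and condition it on containing this footprint. That event has probability at least $1-\eta\ge1/2$, so each edge is now omitted with probability at most $2\theta$.

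Apply Claim 12. The edge $e$ is always satisfied, the node marginals are unchanged, and no edge loses capacity in expectation. □

*Proof of Lemma 2.* Take $C=\Phi=\emptyset$ and give every edge its capacity. Good edges have capacity at least $1-17\eta$, and they form at least a $1-2\eta$ fraction of the edges. Apply Lemma 13 with $r=0$. □

## 9 Lower Bounds for Max Cut

We use long codes, as in [KKMO07]. The vertices of $\Gamma$ are the pairs $(u,f)$, where $u$ is a node of $G$ and $f$ is a $\pm1$-valued function on its labels. Half of the weight goes to each of two edge distributions.

- **Type I.** Choose a uniform edge $uv$ and a uniform $f$. Join $(u,f)$ to $(v,-f)$.
- **Type II.** Choose uniform $u$ and $f$. Obtain $f'$ by flipping each value of $f$ independently with probability $\eta$. Join $(u,f)$ to $(u,-f')$.

Loops have total weight at most $\eta^Q$ and will receive value zero. Deleting them does not affect the conclusion.

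### The fractional solution

Define a linear map $\mathcal A$ that preserves $y_0$ and assigns:

- $\sum_{a:f(a)=1}y_{u,a}$ to the vertex $(u,f)$;
- $y_{uv}$ to a Type I edge over $uv$;
- $\sum_{a:f(a)=f'(a)}y_{u,a}$ to a Type II edge.

This map sends $UG(\mathcal U)$ into $MC(\Gamma)$. For Type I, both upper bounds in $MC(\Gamma)$ are at least $\sum_a\min\{y_{u,a},y_{v,a}\}$. For Type II, the three relevant values come from an actual distribution on the labels of $u$.

By induction, $\mathcal A$ also sends $N_+^r(UG(\mathcal U))$ into $N_+^r(MC(\Gamma))$. Indeed, every protection matrix $Y$ for the game satisfies $\sum_aY_{(u,a)}=Y_0$, and hence $Y_{(u,a),(u,b)}=0$ for $a\ne b$. So $\mathcal AY\mathcal A^{\mathsf T}$ is positive semidefinite and has the required diagonal. Each of its rows and complementary rows is the image under $\mathcal A$ of a sum of rows of $Y$, or of a complementary row of $Y$.

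Apply $\mathcal A$ to the vector of Lemma 2. Type I edges have average value at least $1-20\eta$, and Type II edges have average value $1-\eta$. This proves the first assertion of Lemma 3.

### Cuts

For $F:\{\pm1\}^Q\to\{\pm1\}$, define
$$w_a(F)=\sum_{S\ni a}\frac{\widehat F(S)^2}{|S|}.$$
These weights, known as Shapley effects [Owe14], sum to $\operatorname{Var}F$. They are unchanged by negating the input or the output.

**Claim 14.** *If $\Pr[F\ne F']=\delta$, then $\|w(F)-w(F')\|_1\le4e\,\delta\ln(e/\delta)$.*

*Proof.* Assume $\delta>0$, and order the coordinates uniformly at random. Let $d_aF$ be the sum of the Fourier terms whose last coordinate is $a$. These are martingale differences, and the expectation of $\|d_aF\|_2^2$ over the order is $w_a(F)$.

Burkholder's inequality [Bur84] states that, for $q\ge2$, multiplying martingale differences by numbers in $[-1,1]$ increases the $L_q$ norm of their sum by a factor of at most $q-1$. For any signs $\xi_a$, Hölder's inequality therefore gives
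$$\sum_a\xi_a\big(\|d_aF\|_2^2-\|d_aF'\|_2^2\big)=\Big\langle\sum_a\xi_ad_a(F+F'),\,F-F'\Big\rangle\le4(q-1)\,\delta^{1-1/q}.$$
Take $q=2+\ln(1/\delta)$, let $\xi_a$ be the sign of $w_a(F)-w_a(F')$, and average over the order. □

Let $\mathrm{NS}_\eta(F)=\Pr[F(f)\ne F(f')]$, with $f,f'$ as in Type II. We use Bourgain's junta theorem [Bou02], in the following form implied by the sharp Fourier tail bound of Kindler, Kirshner and O'Donnell.

**Theorem 15 ([KKO18]).** *There is an absolute constant $c_1>0$ such that for every sufficiently small $\eta>0$ there is $J_0=J_0(\eta)$ with the following property. Every Boolean function $F$ with $\mathrm{NS}_\eta(F)\le c_1\sqrt\eta$ differs on at most a $10^{-4}$ fraction of inputs from a Boolean function of $J_0$ coordinates.*

*Proof of the second assertion of Lemma 3.* A cut gives a Boolean function $F_u$ at each node $u$. Suppose that it misses weight at most $\beta=c_2/(L\log L)$, where $c_2$ is a small absolute constant. Put
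$$W_u(a)=\max\Big\{w_a(F_u)-\frac1{10J_0},\ 0\Big\}.$$
Each $W_u$ has norm at most one and at most $10J_0$ nonzero entries.

Let $\beta_u$ be the probability that a Type II edge at $u$ is uncut. At least nine tenths of the nodes have $\beta_u\le20\beta$. Both ends of a Type II edge are uniformly distributed, so $|\mathbf EF_u|\le\beta_u$. Comparing two independent Type II edges from the same $f$ gives
$$\mathrm{NS}_\eta(F_u)\le\mathrm{NS}_{2\eta(1-\eta)}(F_u)\le2\beta_u .$$

For small $c_2$, each of these nodes has $\operatorname{Var}F_u\ge0.99$ and satisfies the hypothesis of Theorem 15. By Claim 14, at most $0.02$ of the mass of $w(F_u)$ lies outside the $J_0$ coordinates of the junta. Thus $\|W_u\|_1\ge0.87$ at these nodes, and $\mathbf E_u\|W_u\|_1\ge1/2$.

A Type I edge over $uv$ is uncut exactly when $F_u(f)\ne-F_v(-f)$. The average probability of this event is at most $2\beta$. The truncation defining $W$ does not increase $\ell_1$ distances, and $\delta\ln(e/\delta)$ is increasing and concave on $[0,1]$. Claim 14 therefore yields
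$$\mathbf E_{uv}\|W_u-W_v\|_1\le8e\,\beta\ln\frac e{2\beta}<\frac{c_0}L$$
when $c_2$ is small enough. Since $J_0$ depends only on $L$, we may take $Q$ large enough for Lemma 1 with $J=10J_0$. This is a contradiction. □

## A Proofs of the Claims in Section 5

*Proof of Claim 6.* Consider the finite zero-sum game in which one player chooses $Z$ and the other chooses $(j,\varphi)$. The second player wins if the event in the claim occurs. Optimal strategies can be taken rational, so it suffices to bound the value by $1/(8k)$.

Otherwise, by the minimax theorem, some distribution on $(j,\varphi)$ wins against every $Z$ with probability greater than $1/(8k)$. Color $Z$ by an index $j$ for which the probability of choosing $j$ and winning exceeds $1/(8k^2)$.

Put $t=8k^2$. For large $N$, Ramsey's theorem gives a set of size $k-2+2t$ all of whose $k$-subsets have the same color $j$. Keep its first $j-1$ and last $k-j-1$ elements, and divide the others into $t$ consecutive pairs. Inserting one pair at a time gives $t$ choices of $Z$. They present the same argument to $\varphi$ and have disjoint intervals $[z_j,z_{j+1}]$. We have found $t$ disjoint events, each of probability greater than $1/t$, which is impossible. □

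*Proof of Claim 7.* Fix a large even $d$. With probability tending to one, the walk on a random $d$-regular graph has all nontrivial eigenvalues at most $2/\sqrt d$ in absolute value [Fri08]. With probability bounded away from zero, the girth exceeds $D$ [Bol01].

In the configuration model, the probability that some $t$-set with $t\le n_0/4$ spans more than $(1+\frac1{2D})t$ edges is at most
$$\big(O_{d,D}(1)\,(t/n_0)^{1/(2D)}\big)^t .$$
For small $\gamma_0$, the sum over $t\le\gamma_0n_0$ tends to zero. Hence some graph $B$ has all three of these properties.

Bilu and Linial [BL06] show that every $d$-regular graph has a two-sheeted cover whose new walk eigenvalues are $O(\sqrt{\log^3d/d})$ in absolute value. Iterating gives $\widetilde B$. Choose $d$ so that both eigenvalue bounds are at most $\lambda$. □

*Proof of Claim 8.* Every cloud has even size at least $2\Delta$. For large $\Delta$, random cubic graphs of these sizes have the required girth and expansion with positive probability [Bol88, Bol01]. Fix such a graph for each cloud, and assign the half-edges to its positions by a uniform bijection, independently for different clouds.

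Explore the radius-$R$ ball of a uniformly random node, revealing the bijections as needed. At most $4^{R+1}$ nodes are explored. Each newly revealed half-edge is uniform among the unused ones at its state, and its other end occupies a uniform unused position. Except with probability $O_R(1/\Delta)$, no such position is within distance $2R+1$ of a previously explored position in its cloud, and the draws can be coupled with draws made with replacement. In that event the ball is a tree.

With replacement, the crossing edges along any fixed path form a stationary random walk in $H$. By (P3), the particles then have independent uniform initial heights and independent uniform velocities at every crossing. The function $\alpha$ has mean square one on $[L]$, vanishes at $0$ and $L+1$, and satisfies
$$\tfrac12\big(\alpha(h-1)+\alpha(h+1)\big)=\rho\,\alpha(h).$$
So for a path with $j$ crossings, $A(P)$ is an average of $m$ independent variables in $[0,2]$, each of mean $\rho^j$. By Hoeffding's inequality, (2) fails with probability at most $2e^{-\eta^2m/2}$.

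A union bound over the paths shows that the expected fraction of nodes that are not good is at most $\eta/2+O_R(1/\Delta)\le\eta$. Some choice of bijections attains this bound. □
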